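# A Randomized Local Ratio 1.71-Approximation for the Generalized Steiner Forest Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized Steiner forest problem we are given an undirected graph with positive edge weights and vertex sets $T_1,\ldots,T_k$. We seek a forest of minimum weight in which each $T_i$ lies within one component. The ratio 2 for this problem was broken only recently, and the best previous ratio is 1.994.

We give a randomized algorithm whose expected ratio is at most $3\Omega+\epsilon$ for any fixed $\epsilon>0$, where $\Omega=0.5671\ldots$ solves $\Omega=e^{-\Omega}$. In particular, the problem has a 1.71-approximation. The expected running time is polynomial, with a very large exponent that depends on $\epsilon$.

The algorithm runs the local ratio recursion of Bar-Yehuda and Gutner over a bounded range of scales. It then tosses a coin, and either contracts what has been grown or serves some small sets $T_i$ directly. The analysis rests on a new structural lemma about optimal forests, derived from the Nash-Williams–Tutte theorem.

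**Keywords:** Approximation algorithms, Steiner forest, local ratio, randomized algorithms.

## 1 Introduction

An instance of the generalized Steiner forest problem, usually called just Steiner forest, consists of an undirected graph $G=(V,E)$, a positive rational weight function $w$ on $E$, and a collection $T=\{T_1,\ldots,T_k\}$ of vertex sets of size at least 2. We call these sets *groups*. A solution is an edge set that connects the vertices of each group, and $\mathrm{OPT}$ is the minimum weight of a solution. This is the case of infinite penalties in the prize collecting problem studied by Gutner [10].

The local ratio analysis in [5,10] bounds the cost of *every* minimal solution with respect to the weights that have been subtracted. The recursion can therefore be interrupted at any moment, and the reduced instance can be handed to any other algorithm. We use this freedom to go well below the ratio 2.

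**Previous Results.** Agrawal, Klein, and Ravi [1] and Goemans and Williamson [8] gave primal-dual 2-approximations. Bar-Yehuda [5] obtained the same ratio by the local ratio method, and also extended the method to randomized algorithms. Gutner [10] generalized Bar-Yehuda's algorithm to groups with penalties. For a single group, which is the Steiner tree problem, Zelikovsky's relative greedy algorithm [15] has ratio $1+\ln 2+\epsilon\approx1.694$, and Byrka et al. [6] reached $\ln 4+\epsilon$.

For Steiner forest, the first improvement over 2 was the $(2-10^{-11})$-approximation of Ahmadi et al. [3]. Gupta and Traub [9] improved it to 1.994, the best earlier ratio that we know of. Lu and An [12] and Alimi, Byrka, and Łukasiewicz [4] recently proved that the bidirected cut relaxation has integrality gap slightly below 2.

**Our Results.** For every fixed $\epsilon>0$ we give a randomized algorithm that always returns a solution, runs in expected polynomial time, and has expected weight at most $(3\Omega+\epsilon)\mathrm{OPT}$. Here $3\Omega=1.7014\ldots$. The graph and the groups are arbitrary.

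The algorithm has two moves, and both have precedents.

- The first buys small trees by the relative greedy method. Its gain function and its greedy bound are those of Gupta and Traub [9]. Lemma 1 is a local ratio form of their completion lemma, with arbitrary vertex identifications as in [4,12].
- The second serves small collections of groups in order to lower the optimum. It extends the autarkic pairs of [3] and the triples of [9], whose underlying idea goes back to [2].

Three ingredients are new. First, each recursive call treats only a bounded range of scales. Within this range a large tree can be cut into pieces of constant size at negligible loss. Second, the collections of groups are chosen by a fractional packing, and the move is chosen at random, so the recursion never branches. Third, Lemma 3 shows that the contraction itself pays for the parts of an optimal forest that the growth has not reached. This replaces the extended moat growth of [3,9].

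## 2 The Local Ratio Step

We allow parallel edges. We assume that $G$ is connected, since its components can be solved separately. We also assume that the groups are disjoint, since intersecting groups can be united. Solutions may contain cycles, which can be broken at the end.

**Definition 1.** As in [10], a vertex is **active** if it lies in a group. A vertex set **splits** a group if it contains some but not all of its vertices. An edge **crosses** a vertex set if exactly one of its endpoints is in the set.

The following process is the repeated subtraction of the degree weights of [5,10], described in continuous time.

**Definition 2.** The **growth process** maintains a partition of $V$ into **clusters** and weights $w_t$. At time $0$ the clusters are singletons and $w_0=w$. A cluster is **active** if it splits a group. The weight of an edge between two different clusters decreases at a rate equal to the number of its endpoints in active clusters. When such an edge reaches weight zero, it is **recorded** and its two clusters are merged. Ties are handled one edge at a time, and the state at time $t$ is taken after all merges at that time.

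Let $N(t)$ be the number of active clusters at time $t$, and let $Y(t)=\int_0^tN(u)\,du$. A union of inactive clusters is inactive, so $N$ is nonincreasing. It is zero from time $w(E)$ on.

**Definition 3.** The **reduced instance** $I_t$ of an instance $I$ has weights $w_t$ and is obtained by contracting each cluster at time $t$. Loops and groups of size one are discarded, and intersecting groups are united.

The instance $I_t$ has $N(t)$ active vertices, and $\mathrm{OPT}(I_t)\le \mathrm{OPT}(I)$. Its growth process continues that of $I$.

**Definition 4.** Fix a time $s$. A **moat** is a pair $(t,S)$, where $0\le t<s$ and $S$ is an active cluster at time $t$. For a set $\mathcal A$ of moats, let $\mu(\mathcal A)=\int_0^s|\{S:(t,S)\in\mathcal A\}|\,dt$.

We often speak of a moat as if it were its vertex set. The moats have total measure $Y(s)$, and every edge $e$ satisfies

$$w(e)=w_s(e)+\mu(\text{moats crossed by }e),\qquad w_s(e)\ge 0. \tag{1}$$

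**Definition 5.** For a vertex set $P$, let $c(P)$ be the minimum weight of a tree containing $P$. For a family $\mathcal P$ of vertex sets, let $c(\mathcal P)=\sum_{P\in\mathcal P}c(P)$. Form a graph on the active clusters at time $t$ by joining two of them if they meet a common member of $\mathcal P$. Let $r_t(\mathcal P)$ be $N(t)$ minus the number of components of this graph. The **gain** of $\mathcal P$ up to time $s$ is $g(\mathcal P)=2\int_0^s r_t(\mathcal P)\,dt$.

The function $r_t$ is the graphic matroid rank of a union of cliques, one for each member of $\mathcal P$. Hence $g$ is monotone and submodular. For sets $P$ of constant size, a cheapest tree can be computed in polynomial time [7].

**Lemma 1.** *Given a solution $F'$ of $I_s$, a family $\mathcal P$, and a cheapest tree for each of its members, one can compute in polynomial time a solution $\mathrm{Lift}(I,s,\mathcal P,F')$ of $I$ with weight at most*

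$$w_s(F')+c(\mathcal P)+2Y(s)-g(\mathcal P).$$

*Proof.* Let $G/\mathcal P$ be obtained by identifying the vertices of each member of $\mathcal P$. Scan the edges recorded up to time $s$ in order, and then the edges of $F'$. Keep an edge if it closes no cycle in $G/\mathcal P$ with the edges kept before it. The resulting forest connects every group in $G/\mathcal P$. Let $F$ consist of its edges that lie on a path between two vertices of a group. Return $F$ together with the given trees. This is a solution of $I$.

Fix $t<s$. Define *blocks* by uniting clusters at time $t$ that meet a common member of $\mathcal P$, transitively. Call a block active if it contains an active cluster. There are at most $N(t)-r_t(\mathcal P)$ active blocks.

An edge of $F$ between different clusters was scanned after all the edges recorded up to time $t$. These edges of $F$ therefore join different blocks and form a forest on the blocks. An inactive block splits no group, so by the choice of $F$ it is not a leaf of this forest. A forest without its isolated nodes has average degree below 2, and its inactive nodes here have degree at least 2. Thus the degrees of the active blocks sum to at most $2(N(t)-r_t(\mathcal P))$.

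This sum bounds the rate at which $w_t(F)$ decreases. Integrating gives $w(F)\le w_s(F)+2Y(s)-g(\mathcal P)$. Recorded edges have $w_s$-weight zero, so $w_s(F)\le w_s(F')$. □

We now fix the constants. Choose rational numbers $\alpha$ and $\sigma$ with

$$\Omega<\alpha\le0.57,\qquad 0<\sigma\le2\alpha-2e^{-\alpha}.$$

Then $\sigma<0.01$. Put

$$\rho=3\alpha,\qquad \gamma=1-e^{-\alpha},\qquad \eta=\sigma/4,\qquad \delta=\sigma^2/32 .$$

Let $\ell$ be a positive integer with $(1+\delta)^{-\ell}\le\delta$, and let $K=2^{\ell+2}$. The approximation ratio will be $\rho$. The next lemma selects the range of scales treated in one call.

**Lemma 2.** *For an instance with at least one group, one can compute in polynomial time numbers $0<a<b$ such that a merge occurs before time $b$ and, with $M=Y(b)-Y(a)$,*

$$Y(a)\le2\delta M,\qquad bN(b)\le4\delta M,\qquad bN(a)\le K\delta M. \tag{2}$$

*Proof.* Let $\tau>0$ be the time of the first merge. Let $b$ be the first of $2\tau,4\tau,8\tau,\ldots$ for which $Y(b)\le(1+\delta)Y(b/2)$. Since $Y$ is constant from time $w(E)$ on, polynomially many doublings suffice. Put $a=b/2^{\ell+1}$.

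We have $Y(t)>(1+\delta)Y(t/2)$ for each $t=b/2,b/4,\ldots$. For $t\ge2\tau$ this holds by the choice of $b$, and for $t\le\tau$ it holds because $Y(t)=2Y(t/2)$. Hence $Y(a)\le(1+\delta)^{-\ell}Y(b/2)\le\delta Y(b)$. It follows that $Y(b)\le2M$, which gives the first inequality.

Since $N$ is nonincreasing,

$$bN(b)\le2\bigl(Y(b)-Y(b/2)\bigr)\le2\delta Y(b)\le4\delta M,$$

$$bN(a)=2^{\ell+1}aN(a)\le2^{\ell+1}Y(a)\le K\delta M. \qquad\square$$

## 3 The Structure of an Optimal Forest

An optimal forest $F^*$ remains a solution after the clusters are contracted, so $\mathrm{OPT}(I_s)\le w_s(F^*)$. The following lemma saves a further third of the reduced weight, apart from a set $X$ of exceptional edges. The set $X$ may be large, but its deletion leaves few components that split a group.

**Lemma 3.** *Let $F^*$ be an optimal solution of an instance $I$, let $s>0$, and let $N=N(s)$. There is a set $X\subseteq F^*$ such that $H=F^*\setminus X$ has the following properties.*

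1. *No edge of $X$ has both endpoints in one cluster at time $s$.*
2. *At most $6N$ components of $(V,H)$ split a group.*
3. *$\mathrm{OPT}(I_s)\le w_s(F^*)-\frac13w_s(H)$.*

*Proof.* A *group path* is the path in the forest $F^*$ between two vertices of one group. By optimality, every edge of $F^*$ lies on a group path.

Let $\Gamma$ be the multigraph obtained from $(V,F^*)$ by contracting the clusters at time $s$, keeping loops. Let $\Gamma^*$ be obtained from $\Gamma$ by identifying the $N$ active clusters. The two ends of a group path lie in one cluster or in two active clusters. Each group path therefore becomes a closed trail of $\Gamma^*$, and $\Gamma^*$ has no bridges.

Call two edges equivalent if they lie on exactly the same cycles of $\Gamma^*$, where loops count as cycles. In a bridgeless graph, two distinct edges are equivalent if and only if they form an edge cut. In particular, a group path contains either all or none of each equivalence class.

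Choose one representative from each class and contract all other edges of $\Gamma^*$. The resulting graph has no cut of size 1 or 2. The theorem of Nash-Williams and Tutte [13,14] implies that every $2j$-edge-connected multigraph has $j$ edge-disjoint spanning trees. Following Jaeger [11], we double the edges and apply it with $j=3$ to each component. This gives three maximal spanning forests with no edge common to all three.

Let $R_i$ be the set of representatives missing from the $i$-th forest. Every representative lies in some $R_i$, and $\Gamma^*-R_i$ has the same components as $\Gamma^*$.

Undoing the identification creates at most $N$ new components. Since $\Gamma$ has at least as many components as $\Gamma^*$, the graph $\Gamma-R_i$ has at most $N$ more components than $\Gamma$. Choose a minimal set $X_i\subseteq R_i$ such that $\Gamma-(R_i\setminus X_i)$ has the same components as $\Gamma$. Then $|X_i|\le N$, and $X_i$ contains no loop of $\Gamma$. Define $X$ to be the union of the at most $3N$ classes represented in $X_1\cup X_2\cup X_3$.

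*Property 1.* An edge inside a cluster is a loop of both $\Gamma$ and $\Gamma^*$. It is alone in its class and belongs to no $X_i$.

*Property 2.* Each class lies on a group path, so there is a unique minimal path of $F^*$ that contains it. Mark the two ends of this path for each class in $X$. At most $6N$ vertices are marked.

Suppose that a component of $(V,H)$ contains a vertex $u$ and misses a vertex $v$ of the same group. Let $e$ be the first edge of $X$ on the group path from $u$ to $v$. The entire class of $e$ lies on this path, and $e$ is its first edge. The endpoint of $e$ nearer to $u$ is therefore marked, and it belongs to the component.

*Property 3.* Let $D_i$ be the union of the classes represented in $R_i\setminus X_i$. Two active clusters in a common group of $I_s$ are connected in $\Gamma$, and hence by a simple path in $\Gamma-(R_i\setminus X_i)$.

Suppose that this path uses an edge $f\in D_i$, and let $e$ be the representative of $f$. The path avoids $e$, so $e\ne f$, and $\{e,f\}$ is a cut of $\Gamma^*$. It is then a cut of $\Gamma$ with all active clusters on one side. The path has both ends on that side but crosses the cut exactly once, a contradiction.

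Thus $F^*\setminus D_i$ gives a solution of $I_s$, and $\mathrm{OPT}(I_s)\le w_s(F^*)-w_s(D_i)$. Since $H\subseteq D_1\cup D_2\cup D_3$, averaging over $i$ completes the proof. □

## 4 The Generalized Steiner Forest Problem

Given an instance $I$, take $a$, $b$ and $M$ from Lemma 2, and put

$$J=I_a,\qquad s=b-a,\qquad n_0=N(a),\qquad n_1=N(b).$$

Until the statement of the algorithm, all vertices, groups, weights, moats and gains refer to $J$ and to its growth process up to time $s$. Thus $J$ has $n_0$ active vertices, $J_s=I_b$ has $n_1$ active vertices, and the moats have total measure $M$.

Each of the following two moves has a *charge* and a *next instance*.

**Definition 6.** The **contraction move** lists all sets $P$ of active vertices with $2\le|P|\le K$ in greedy order. At each step it appends an unlisted set that maximizes the increase in $g$ divided by $c(P)$. It takes a prefix $\mathcal P$ of the list, possibly empty, that maximizes $g(\mathcal P)-c(\mathcal P)$. The charge is $c(\mathcal P)+2M-g(\mathcal P)$, and the next instance is $J_s$.

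**Definition 7.** A **bundle** is a nonempty union of groups that has at most $K$ vertices. A bundle $Q$ **clears** a moat if it contains every group that the moat splits. Let $y(Q)$ be the measure of the moats cleared by $Q$. Let $x$ be an optimal solution of the linear program

$$\max\ \sum_Q x_Q\bigl(\rho\,y(Q)-c(Q)\bigr)\quad\text{subject to}\quad \sum_{Q\text{ clears }S}x_Q\le1\ \text{ for every moat }S,\qquad 0\le x\le1. \tag{3}$$

The **removal move** selects each bundle $Q$ independently with probability $\eta x_Q$. The charge is the sum of $c(Q)$ over the selected bundles. The next instance is $J$ without the groups in the selected bundles.

In either move, a solution of the next instance yields a solution of $J$ whose weight is larger by at most the charge. For the contraction move this is Lemma 1. For the removal move we add a cheapest tree for each selected bundle.

**Definition 8.** The **surplus** of a move is its charge plus $\rho\,\mathrm{OPT}(\text{next instance})-\rho\,\mathrm{OPT}(J)$. We write $\Sigma_1$ for the surplus of the contraction move and $\Sigma_2$ for the random surplus of the removal move.

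For the analysis, fix an optimal solution $F^*$ of $J$, and take $X$ and $H$ from Lemma 3. Call the components of $(V,H)$ *pieces*. A piece is *small* if it splits no group and has at most $K$ active vertices. Every other piece is *large*. Let $H_{\rm small}$ and $H_{\rm large}$ be the edge sets of the two kinds of pieces. The active vertices of a small piece, if there are any, form a bundle.

Let $d(S)$ be the number of edges of $F^*$ that cross a moat $S$. Since a moat splits a group, $d(S)\ge1$. A moat is *reliable* if it splits every group that has a group path crossing it. We use three sets of moats, which may overlap:

- $\mathcal L$, the moats that contain an active vertex of a large piece;
- $\mathcal C$, the moats cleared by the bundle of some small piece;
- $\mathcal U$, the moats that are not reliable.

The next two lemmas bound the surplus of each move.

**Lemma 4.**

$$\Sigma_1\le 2M-2\gamma\,\mu(\mathcal L)+\alpha\,w(H_{\rm large})-\alpha\,w_s(H)-\rho\int d(S)\,d\mu+27\delta M .$$

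*Proof.* We first cut the large pieces into edge-disjoint subtrees. Each active vertex of a large piece is assigned to one subtree containing it, and no subtree receives more than $K$ vertices.

A large piece with at most $K$ active vertices is left whole. By Lemma 3, there are at most $6n_1$ such pieces.

Root a piece with $m>K$ active vertices, and repeat the following while more than $K$ of them are unassigned. Take a deepest vertex $v$ whose subtree has at least $K/2$ unassigned active vertices. Each branch below $v$ has fewer than $K/2$. Starting with $v$, collect branches until the count reaches $K/2$; it is then at most $K$. Assign these vertices to the subtree formed by $v$ and the collected branches, and delete the branches, keeping $v$. The tree that finally remains is the last subtree. The piece yields at most $2m/K+1\le3m/K$ subtrees.

The total number $p$ of subtrees is at most $6n_1+3n_0/K$, so (2) gives $ps\le27\delta M$.

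Let $\mathcal P^*$ be the family of assigned sets of size at least 2, and write $c^*=c(\mathcal P^*)$ and $g^*=g(\mathcal P^*)$. At any time, the moats of $\mathcal L$ lie in at most $p$ components of the graph in Definition 5. Therefore

$$c^*\le w(H_{\rm large}),\qquad g^*\ge2\mu(\mathcal L)-2ps. \tag{4}$$

We claim that the greedy family satisfies

$$g(\mathcal P)-c(\mathcal P)\ge\gamma g^*-\alpha c^*. \tag{5}$$

This is clear if $\mathcal P^*$ is empty. Otherwise, let $\varphi$ be the nondecreasing piecewise linear function through the points $(c(\mathcal P_i),g(\mathcal P_i))$, where $\mathcal P_i$ runs over the prefixes of the greedy list. Its domain contains $[0,c^*]$. By monotonicity, submodularity and the greedy choice, its slope after $\mathcal P_i$ is at least $(g^*-g(\mathcal P_i))/c^*$. Thus $\varphi'\ge(g^*-\varphi)/c^*$ between breakpoints, which gives $\varphi(\alpha c^*)\ge(1-e^{-\alpha})g^*$. The function $\varphi(z)-z$ attains its maximum at a prefix, and (5) follows.

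Finally, (1) and Lemma 3 give

$$\mathrm{OPT}(J)-\mathrm{OPT}(J_s)\ge\int d(S)\,d\mu+\tfrac13w_s(H).$$

Combine this with (4) and (5), using $\rho/3=\alpha$ and $2\gamma<1$. □

**Lemma 5.**

$$\frac1\eta\,\mathbb E[\Sigma_2]\le w(H_{\rm small})-\rho\,\mu(\mathcal C)+\rho\,\mu(\mathcal U)+\eta M .$$

*Proof.* Suppose that a reliable moat is cleared by a selected bundle. Then no group path of a remaining group crosses it. Delete from $F^*$ all edges that cross such moats. What is left solves the next instance. By (1) and $d(S)\ge1$, the optimum decreases by at least the measure of these moats.

Put $z_S=\sum_{Q\text{ clears }S}x_Q\le1$. A moat $S$ is cleared by a selected bundle with probability at least $1-e^{-\eta z_S}\ge\eta z_S-\eta^2/2$. Since $\int z_S\,d\mu=\sum_Qx_Q\,y(Q)$, the expected decrease of the optimum is at least

$$\eta\Bigl(\sum_Qx_Q\,y(Q)-\mu(\mathcal U)\Bigr)-\frac{\eta^2M}{2}.$$

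The expected charge is $\eta\sum_Qx_Q\,c(Q)$. Let $W$ be the value of (3). As $\rho<2$, we obtain

$$\mathbb E[\Sigma_2]/\eta\le-W+\rho\,\mu(\mathcal U)+\eta M.$$

The bundles of the small pieces are disjoint, and every moat splits some group. Hence no moat is cleared by two of these bundles, and giving each of them the value 1 is feasible in (3). Each of them is connected by its own piece, so $W\ge\rho\,\mu(\mathcal C)-w(H_{\rm small})$. □

The following lemma determines the approximation ratio. It shows that one fixed mixture of the two moves works for every optimal forest.

**Lemma 6.** $\displaystyle \Sigma_1+\frac\alpha\eta\,\mathbb E[\Sigma_2]\le-\frac{\sigma M}{2}$.

*Proof.* By (1),

$$w(H_{\rm large})+w(H_{\rm small})\le w_s(H)+\int d(S)\,d\mu.$$

Add the bound of Lemma 4 to $\alpha$ times the bound of Lemma 5. The terms with $w_s(H)$ cancel, and we get

$$\Sigma_1+\frac\alpha\eta\,\mathbb E[\Sigma_2]\le\int h(S)\,d\mu+(27\delta+\eta)M,$$

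where

$$h(S)=2-2\alpha\,d(S)-2\gamma\,\mathbf 1_{\mathcal L}(S)+3\alpha^2\bigl(\mathbf 1_{\mathcal U}(S)-\mathbf 1_{\mathcal C}(S)\bigr).$$

Since $27\delta+\eta\le\sigma/2$, it suffices to show that $h(S)\le-\sigma$ for every moat. Recall that $0.567<\alpha\le0.57$ and $\sigma<0.01$.

Suppose that $S\notin\mathcal L$. Every group that meets $S$ then lies in a small piece, together with all its group paths. If also $S\notin\mathcal C$, then $S$ splits groups in two different small pieces. This proves the following fact.

$(\ast)$ *A moat outside $\mathcal L\cup\mathcal C$ is crossed by edges of two different pieces.*

*Case $d(S)=1$.* A group path that crosses $S$ does so exactly once, so $S$ is reliable. By $(\ast)$, it lies in $\mathcal L\cup\mathcal C$. If $S\in\mathcal L$, then $h(S)\le2e^{-\alpha}-2\alpha\le-\sigma$. If $S\in\mathcal C$, then $h(S)\le2-2\alpha-3\alpha^2<-0.09$.

*Case $d(S)=2$.* If $S\in\mathcal L$, then

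$$h(S)\le(2e^{-\alpha}-2\alpha)+(3\alpha^2-2\alpha)\le-\sigma .$$

If $S\in\mathcal C$ or $S$ is reliable, then $h(S)\le2-4\alpha<-0.26$. It remains to show that $S$ is reliable when $S\notin\mathcal L\cup\mathcal C$.

By $(\ast)$, the two edges that cross $S$ belong to different pieces. If $S$ is not reliable, some group path crosses $S$ and has both ends on the same side, so it uses both edges. If its ends are in $S$, the whole path lies in one small piece, a contradiction. If its ends are outside $S$, its portion between the two edges lies inside $S$, and hence inside a cluster at time $s$. By Property 1 of Lemma 3, this portion has no edge of $X$. Again the two edges lie in one piece, a contradiction.

*Case $d(S)\ge3$.* Here $h(S)\le2-6\alpha+3\alpha^2<-0.42$. □

We can now state the algorithm.

---

**Algorithm 1.** $\mathit{Forest}(I)$

**Input:** An instance $I=(G,T,w)$
**Output:** A solution of $I$

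1. If $T=\emptyset$, return $\emptyset$.
2. Compute $a$ and $b$ by Lemma 2. Set $J\leftarrow I_a$ and $s\leftarrow b-a$.
3. With probability $\theta=\eta/(\eta+\alpha)$ choose the contraction move. Otherwise choose the removal move and select its bundles. If the removal move selects no bundle, repeat this step.
4. For the contraction move, set $F\leftarrow\mathrm{Lift}(J,s,\mathcal P,\mathit{Forest}(J_s))$.
5. For the removal move with next instance $J'$, let $F$ be the union of $\mathit{Forest}(J')$ and a cheapest tree in $J$ for each selected bundle.
6. Return $\mathrm{Lift}(I,a,\emptyset,F)$.

---

**Theorem 1.** *For every fixed $\epsilon>0$, there is a randomized algorithm for the generalized Steiner forest problem that runs in expected polynomial time and returns a solution of expected weight at most $(3\Omega+\epsilon)\mathrm{OPT}$. In particular, the expected ratio $1.71$ can be achieved.*

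*Proof.* Choose $\alpha$ so that $\rho=3\alpha\le3\Omega+\epsilon$. The choice $\alpha=0.57$ gives $\rho=1.71$. We prove by induction on $|V|+k$ that Algorithm 1 returns a solution of expected weight at most $\rho\,\mathrm{OPT}(I)$. The case $k=0$ is trivial.

Neither move increases the number of vertices or groups. After a contraction move there are fewer vertices than in $I$, since a merge occurs before time $b$. After a removal move there are fewer groups. The induction hypothesis therefore applies to the next instance.

By Lemma 6, a single trial of Step 3 has expected surplus

$$\theta\,\Sigma_1+(1-\theta)\,\mathbb E[\Sigma_2]=\theta\Bigl(\Sigma_1+\frac\alpha\eta\,\mathbb E[\Sigma_2]\Bigr)\le-\frac{\eta\sigma M}{2}=-4\delta M,$$

where we used $\theta\ge\eta$. A rejected trial has surplus zero. Conditioning on acceptance thus divides a negative number by a probability, and the accepted move also has expected surplus at most $-4\delta M$.

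Given the accepted move, the expected weight of $F$ in $J$ is at most its charge plus $\rho$ times the optimum of its next instance. This is $\rho\,\mathrm{OPT}(J)$ plus its surplus. By Lemma 1 and (2), Step 6 adds at most $2Y(a)\le4\delta M$. The expected weight of the output is therefore at most

$$\rho\,\mathrm{OPT}(J)-4\delta M+4\delta M\le\rho\,\mathrm{OPT}(I).$$

We turn to the running time. There are at most $|V|+k$ calls. Each examines $|V|^{O(K)}$ sets of at most $K$ vertices. Fewer than $2|V|$ distinct clusters occur in a call, so the program (3) has polynomial size. The expected number of trials in Step 3 is at most $1/\theta$, a constant. The growth process and Lemma 2 divide only by powers of 2, and one call multiplies the common denominator of the weights by at most $2^{|V|+\ell+1}$. All numbers therefore have polynomial length. □

## 5 Concluding Remarks

- The algorithm is not practical. The constant $K$, which appears in the exponent of the running time, is enormous even for the ratio 1.71. The guarantee is relative to an optimal forest, and we make no claim about integrality gaps.
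- By Markov's inequality, the best of several independent runs has ratio at most $3\Omega+2\epsilon$ with high probability. We do not know how to derandomize the algorithm, since trying both moves in every call may take exponential time.
- The constant $3\Omega$ comes from the relative greedy bound (5) and from the factor $\frac13$ in Lemma 3. Only one subcase of Lemma 6 is tight, so these two bounds are the natural places to seek an improvement.
- Theorem 1 does not cover the finite penalties of [10]. One group can take part in many ranges of scales, so the decision to pay its penalty is not local to one call. It would be interesting to obtain a comparable ratio for that problem.
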